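\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Distributed control of multi-consensus with the fewest links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many links of an unweighted digraph must be changed so that the multi-consensus manifold of a prescribed partition becomes invariant and attractive. When links are only added, we give the minimum in closed form for every digraph and every partition, and construct an optimal control layer in quadratic time. The result holds for single integrators and for identical stabilizable linear agents that are not asymptotically stable on their own. When links can also be removed, the problem is NP-hard, and we give a polynomial-time approximation scheme for its version without connectivity constraints. Finally, for single integrators and at least two clusters, we ask whether added links can also give the clusters generically distinct limits. With integer gains this is possible exactly when two clusters receive no external link. With unit gains the question is NP-complete.
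\end{abstract}

\section{Introduction}

Consensus protocols let a network of agents agree on one value by exchanging information with their neighbors. Many tasks call for several values instead, as when a fleet of vehicles splits into teams with different destinations. In this regime, known as multi-consensus, agreement is required only inside each cell of a partition of the agents.

The groups that form are dictated by the network. To impose other groups one has to install or cut communication links, and it is natural to ask how few changes suffice.

\subsection{Literature review}

For a given digraph, the clusters that emerge are described by an external equitable partition (EEP) \cite{monaco}. An EEP makes the multi-consensus manifold invariant. Liu and Wong \cite{liu} proved that the manifold is then attractive exactly when the digraph and its quotient need the same number of spanning directed trees. They also showed this to be equivalent to the cluster spanning tree condition of \cite{han}.

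The work closest to ours is that of Gambuzza and Frasca \cite{gf}, who posed the control problem considered here. Their main results \cite[Theorems IV.6 and V.2]{gf} assume that each cell contains at most one rooted node, and allow different cells to merge. Their integer programs minimize the number of changes that produce an EEP. Attractivity is not among the constraints, and we will see that it can fail.

Minimal repairs that produce a symmetry or a balanced coloring are studied in \cite{symm,boldi,leifer}. In particular, \cite{boldi} solves the repair problem optimally for a given partition, and \cite{leifer} proves weak NP-hardness of a variant in which the partition is also to be chosen. Neither of these two requires the clusters to be stable. Sparse networks with prescribed clusters are built from scratch in \cite{cihan,sharf}, while \cite{tomaselli} uses a different, weighted protocol. To our knowledge, the least modification of a given digraph that yields a stable multi-consensus had not been determined.

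\subsection{Statement of contribution}

We optimize over invariance and attractivity together, with no assumption on rooted nodes. The contributions are:
\begin{enumerate}
\item a formula for the least number of links to add, with an $O(N^2)$ construction for $N$ agents (Theorem~\ref{th:add}), and a proof that the problem becomes NP-hard if invariance is not required (Theorem~\ref{th:noinv});
\item optimality of the same layer for identical stabilizable linear agents with a non-Hurwitz state matrix, together with the exact gain region for second-order agents (Theorem~\ref{th:second});
\item NP-hardness when links can also be removed (Theorem~\ref{th:edithard}), and an approximation scheme for this problem when weak connectedness is not imposed (Theorem~\ref{th:ptas});
\item for single integrators, a necessary and sufficient condition for keeping all cells apart by adding links with integer gains, and NP-completeness of this question for unit gains (Theorem~\ref{th:sep}).
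\end{enumerate}

Sec.~\ref{sec:pre} collects the tools and Sec.~\ref{sec:prob} states the problems. Secs.~\ref{sec:single}--\ref{sec:sep} treat the four items in order, and Sec.~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:pre}

\subsection{Graph theory}

Digraphs have no self-loops and are identified with their sets of links. Links have unit weight and, until Sec.~\ref{sec:sep}, are not repeated. If $(u,v)$ is a link, we say that $v$ \emph{listens} to $u$. The Laplacian of $H$ is given by $(\mathrm L_Hx)_v=\sum_{(u,v)\in H}(x_v-x_u)$. A \emph{common ancestor} of a set is a node from which all its members are reachable, paths of length zero included.

A set of nodes is \emph{closed} if no link enters it. A \emph{root component} is a nonempty, closed, strongly connected set, and $\mu(H)$ denotes the number of root components. These are pairwise disjoint, and every nonempty closed set contains one. Hence $\mu(H)$ is the least number of nodes from which all nodes can be reached. Adding a link lowers $\mu$ by zero or one.

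\begin{lemma}[see \cite{caughman}]
\label{lem:ker}
Zero is an eigenvalue of $\mathrm L_H$ with algebraic and geometric multiplicity $\mu(H)$, and the other eigenvalues have positive real part. Any assignment of a constant to each root component extends to a unique $x\in\ker\mathrm L_H$. The entry $x_v$ is a convex combination, with positive weights, of the constants of the root components from which $v$ is reachable.
\end{lemma}

In particular, $e^{-\mathrm L_Ht}$ tends to a projection onto $\ker\mathrm L_H$. The lemmas of this section also hold with repeated links, counted with multiplicity.

\subsection{Equitable partitions}

Fix a partition $\pi=\{C_1,\dots,C_Q\}$ of the $N$ nodes. Let $n_k=|C_k|$, $[Q]=\{1,\dots,Q\}$, and let $\mathrm P$ be the matrix whose columns are the indicator vectors of the cells. A link is \emph{internal} if its ends lie in one cell, and \emph{external} otherwise. The \emph{trace} of a set of nodes is the set of indices of the cells it meets.

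\begin{defn}
A \emph{pattern} is an integer array $w=(w_{kh})_{k\ne h}$ with $0\le w_{kh}\le n_h$. A digraph has pattern $w$ if, for $k\ne h$, each node of $C_k$ listens to exactly $w_{kh}$ nodes of $C_h$. The partition is an EEP of a digraph if the digraph has some pattern. The \emph{quotient} $D(w)$ is the digraph on $[Q]$ with a link $(h,k)$ whenever $w_{kh}\ge1$.
\end{defn}

Patterns are compared entrywise. We say that $H$ \emph{lies over} $D(w)$ if, for $k\neq h$, every node of $C_k$ listens to some node of $C_h$ when $w_{kh}\ge1$, and none does when $w_{kh}=0$. This holds if $H$ has pattern $w$, and it is preserved by adding internal links.

The next two lemmas contain the criterion of \cite{liu}. We prove them because we need a quantitative form that also covers digraphs with no pattern.

\begin{lemma}
\label{lem:over}
Let $H$ lie over $D=D(w)$.

(i) If $k$ is reachable from $h$ in $D$, then each node of $C_k$ is reachable from some node of $C_h$.

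(ii) The traces of the root components of $H$ are exactly the root components $J$ of $D$. The number $m_J$ of root components with trace $J$ satisfies $1\le m_J\le n_k$ for all $k\in J$.

(iii) Adding $m_J-1$ suitable internal links gives $C_J=\bigcup_{k\in J}C_k$ a common ancestor.

(iv) Every cell has a common ancestor if and only if $\mu(H)=\mu(D)$. The least number of internal links whose addition achieves this is $\mu(H)-\mu(D)=\sum_J(m_J-1)$.
\end{lemma}

\emph{Proof:} For (i), follow the path of $D$ backwards, choosing an in-neighbor at each step.

The trace of a root component is strongly connected, because paths project to walks. It is closed by (i). Conversely, $C_J$ is closed, so it contains a root component, whose trace must be $J$. The $m_J$ components are disjoint and all meet $C_k$. This proves (ii).

For (iii), pick in one cell a node of each of these components, and link the first node to the others. The first node then reaches every root component in the closed set $C_J$, hence all of $C_J$.

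By (i) and (iii), $\sum_J(m_J-1)$ internal links give every cell a common ancestor. If some $m_J\ge2$, a cell meets two root components and has no common ancestor. This proves the equivalence in (iv). Minimality follows because an internal link lowers $\mu(H)$ by at most one and leaves $D$ unchanged. $\square$

For $v\notin C_h$, the number $-(\mathrm L_H\mathrm P)_{vh}$ counts the nodes of $C_h$ to which $v$ listens. The rows of $\mathrm L_H\mathrm P$ sum to zero. Thus $\operatorname{im}\mathrm P$ is $\mathrm L_H$-invariant exactly when $H$ has a pattern $w$. In that case $\mathrm L_H\mathrm P=\mathrm P\mathrm L_w$, where $\mathrm L_w$ is the Laplacian of $D(w)$ with multiplicities $w_{kh}$. Let $\mathrm L_\perp$ be the map induced by $\mathrm L_H$ on $\mathbb R^N/\operatorname{im}\mathrm P$.

\begin{defn}
A digraph $H$ is \emph{admissible} if it has a pattern $w$ and $\mu(H)=\mu(D(w))$.
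\end{defn}

\begin{lemma}
\label{lem:spec}
Let $H$ have a pattern. If $H$ is admissible, all eigenvalues of $\mathrm L_\perp$ have positive real part. Otherwise $\mathrm L_\perp$ is singular.
\end{lemma}

\emph{Proof:} The characteristic polynomial of $\mathrm L_H$ is the product of those of $\mathrm L_w$ and $\mathrm L_\perp$. Apply Lemma~\ref{lem:ker} to $\mathrm L_H$ and $\mathrm L_w$. $\square$

\section{Problem formulation}
\label{sec:prob}

The data are a digraph $G$, with Laplacian $\mathrm L$, and the partition $\pi$. A \emph{control layer} with Laplacian $\mathrm L^u$ adds links and produces a digraph $H\supseteq G$ with $\mathrm L_H=\mathrm L+\mathrm L^u$. The multi-consensus manifold $\mathcal M$ consists of the states in which agents of the same cell agree. We call it \emph{stable} if it is invariant and the distance of every trajectory from it tends to zero. This is the requirement that the manifold exist and be stable in \cite[Remark III.6]{gf}.

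\subsection{Problem 1. Single integrators}

\emph{Model.} The scalar states of the agents obey
\begin{equation}
\label{eq:single}
\dot x=-\mathrm Lx+u,\qquad u=-\mathrm L^ux .
\end{equation}

\emph{Problem.} Find a control layer with the fewest links for which $\mathcal M=\operatorname{im}\mathrm P$ is stable.

By Lemma~\ref{lem:spec}, $\mathcal M$ is stable exactly when $H$ is admissible. The complete digraph is admissible, so the problem is always feasible.

\subsection{Problem 2. Second-order and general linear dynamics}

\emph{Model.} For a gain matrix $\mathrm K$ with $\mathrm{BK}\ne0$, the controlled agents obey
\begin{equation}
\label{eq:lin}
\dot{\mathbf x}_i=\mathrm A\mathbf x_i-\sum_j(\mathrm L+\mathrm L^u)_{ij}\mathrm{BK}\mathbf x_j .
\end{equation}
The second-order agents of \cite{gf} correspond to
\begin{equation}
\label{eq:second}
\mathrm A=\begin{bmatrix}0&1\\a&b\end{bmatrix},\quad
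\mathrm B=\begin{bmatrix}0\\1\end{bmatrix},\quad
\mathrm K=[k_1\ \ k_2].
\end{equation}

\emph{Problem.} Find a control layer with the fewest links, and a gain, for which $\mathcal M=\operatorname{im}(\mathrm P\otimes\mathrm I)$ is stable.

\section{Optimal control of multi-consensus of single integrators}
\label{sec:single}

\subsection{Controller design}

We first solve the problem for a fixed pattern, allowing removals for later use. Let $d_h(v)$ be the number of nodes of $C_h$ to which $v$ listens in $G$, and set
\[
c_{kh}(j)=\sum_{v\in C_k}|d_h(v)-j|,\qquad c(w)=\sum_{k\ne h}c_{kh}(w_{kh}).
\]
The number $c(w)$ is the cost of imposing the pattern alone, as in \cite[Theorem V.1]{boldi}. A node that lacks links from a cell may take them from any nodes of that cell, and this freedom can be used for stability. We record it in a digraph $F(w)$, which consists of:
\begin{itemize}
\item the internal links of $G$;
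\item the links of $G$ from $C_h$ to $C_k$, whenever $w_{kh}\ge1$;
\item all links from $C_h$ to $v\in C_k$, whenever $d_h(v)<w_{kh}$.
\end{itemize}
This digraph lies over $D(w)$. Write $m_J(w)$ for its numbers $m_J$, and let
\[
\rho(w)=\mu(F(w))-\mu(D(w))=\sum_J(m_J(w)-1).
\]
Two properties will be used repeatedly.

\emph{Monotonicity.} If $w\le w'$, then $F(w)\subseteq F(w')$. Hence $\rho(w')\le\rho(w)$, by Lemma~\ref{lem:over}(iv).

\emph{Locality.} Let $J$ be a root component of $D(w)$, and let $w'$ agree with $w$ in the rows $k\in J$. Then $J$ is a root component of $D(w')$ and $m_J(w')=m_J(w)$, since the links ending in $C_J$ are unchanged.

\begin{lemma}
\label{lem:fixed}
The least number of additions and removals that turn $G$ into an admissible digraph with pattern $w$ is $c(w)+\rho(w)$. An optimal digraph can be built in time $O(N^2)$. The construction removes no link if $d_h(v)\le w_{kh}$ for all $k\ne h$ and $v\in C_k$.
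\end{lemma}

\emph{Proof:} Write $F=F(w)$, and let $H$ be admissible with pattern $w$. Then
\[
\mu(D(w))=\mu(H)\ge\mu(F\cup H)\ge\mu(F)-|H\setminus F|,
\]
so $|H\setminus F|\ge\rho(w)$. A link of $H\setminus F$ is not in $G$. It is either internal, or it goes from some $C_h$ to a node $v\in C_k$ with $d_h(v)\ge w_{kh}$. If such a node gains $j$ links from $C_h$, it loses $d_h(v)-w_{kh}+j$ of them. Each link of $H\setminus F$ therefore costs at least one change beyond those counted by $c(w)$. This proves the lower bound.

For the construction, pick one node in each root component of $F$. A graph search from these nodes gives a spanning forest $W\subseteq F$ of $\mu(F)$ directed trees. Keep all internal links of $G$. For $v\in C_k$ and $h\ne k$, bring the number of links from $C_h$ to $v$ to $w_{kh}$, by additions alone or by removals alone. If the parent of $v$ in $W$ lies in $C_h$, make sure that its link to $v$ is present at the end. This is possible because in that case $w_{kh}\ge1$, and either the link is in $G$ or $d_h(v)<w_{kh}$.

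After these $c(w)$ changes we have a digraph $H_0$ with pattern $w$ and $W\subseteq H_0\subseteq F$. Hence $\mu(H_0)=\mu(F)$, and Lemma~\ref{lem:over} makes $H_0$ admissible with $\rho(w)$ internal links. Each step takes time $O(N^2)$. $\square$

Let $w^0_{kh}=\max_{v\in C_k}d_h(v)$ and $n_l=c(w^0)$. This is the least number of added links that make $\pi$ an EEP \cite[Remark IV.2]{gf}. Call a node $v\in C_k$ \emph{saturated} if $d_h(v)=w^0_{kh}$ for all $h\ne k$, and call a set saturated if all its nodes are. We can now state the main result.

\begin{theorem}
\label{th:add}
Let $G$ and $\pi$ be arbitrary. Let $s$ be the number of saturated root components of $G$, and $\bar s$ the number of their distinct traces. The least number of added links that make $\mathcal M$ stable for (\ref{eq:single}) is
\begin{equation}
\label{eq:main}
n^*=n_l+s-\bar s ,
\end{equation}
and an optimal layer can be built in time $O(N^2)$. Every optimal layer produces the pattern $w^0$. It also maximizes $\dim\ker\mathrm L_H$, the number of independent consensus values, among all admissible $H\supseteq G$.
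\end{theorem}

\emph{Proof:} An admissible $H\supseteq G$ has a pattern $w\ge w^0$, and
\[
c(w)-c(w^0)=\sum_{k\ne h}n_k(w_{kh}-w^0_{kh}).
\]
Suppose $w\ne w^0$. Let $\mathcal J$ be the family of root components of $D(w^0)$ that contain the index of a row in which $w$ and $w^0$ differ. By locality,
\[
\rho(w^0)-\rho(w)\le\sum_{J\in\mathcal J}(m_J(w^0)-1).
\]
The difference $c(w)-c(w^0)$ is positive, and by Lemma~\ref{lem:over}(ii) it is at least $\sum_{J\in\mathcal J}m_J(w^0)$. Hence $c(w)+\rho(w)>c(w^0)+\rho(w^0)$. By Lemma~\ref{lem:fixed}, the minimum is $n_l+\rho(w^0)$, it is attained only with pattern $w^0$, and an optimal layer is found in time $O(N^2)$.

It remains to compute $\rho(w^0)$. A saturated node has the same incoming links in $G$ and in $F(w^0)$, so these digraphs have the same saturated root components. A root component of $F(w^0)$ with an unsaturated node contains a whole cell. It is then the only one with its trace, and contributes nothing to $\sum_J(m_J-1)$. Thus $\rho(w^0)=s-\bar s$.

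Finally, every admissible $H\supseteq G$ has $\dim\ker\mathrm L_H=\mu(D(w))\le\mu(D(w^0))$. $\square$

\begin{remark}
The traces above are equal or disjoint. So $n_l$ links suffice if and only if no cell meets two \emph{saturated} root components. We read the rooted node assumption of \cite{gf} as saying that no cell meets two root components of $G$. It is then a special case of this condition. Even in that case the $n_l$ links cannot be chosen arbitrarily, as Example~1 shows.
\end{remark}

Problem 1 of \cite{gf}, as stated there, asks only for convergence to $\mathcal M$, although the designs proposed for it make $\mathcal M$ invariant. The next result shows that invariance is what makes the minimum tractable. We use the NP-complete problem X3C \cite{gj}: given $3r$ elements and a family of triples, decide whether $r$ of the triples cover all elements.

\begin{theorem}
\label{th:noinv}
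Given $G$, $\pi$ and $r$, it is NP-complete to decide whether adding at most $r$ links makes all trajectories of (\ref{eq:single}) converge to $\mathcal M$, with invariance not required.
\end{theorem}

\emph{Proof:} Convergence means $\ker\mathrm L_H\subseteq\operatorname{im}\mathrm P$, which can be checked in polynomial time.

Given an instance of X3C, take one node per element and one extra node $o$, all without incoming links. For each triple take a node that listens to its three elements. Take also $r$ disjoint directed $3$-cycles, called blocks. Finally, take $r+1$ nodes that listen to $o$ and to all elements, and $r+1$ nodes that listen to $o$ and to all block nodes. These last $2r+2$ nodes form one cell, and the other cells are singletons.

Suppose a block receives exactly one new link, from a node $u$. The kernel equations then give all three of its nodes the value $x_u$. So, given an exact cover, linking its $r$ triple nodes to the $r$ blocks yields
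\begin{equation}
\label{eq:balance}
\sum_{\text{elements }e}x_e=\sum_{\text{block nodes }v}x_v\quad\text{for all }x\in\ker\mathrm L_H,
\end{equation}
and convergence follows.

Conversely, suppose at most $r$ links give convergence. In each half of the large cell some node receives no new link, so (\ref{eq:balance}) holds. If $j\ge1$ blocks receive no new link, then at most $j$ elements receive one. Take the kernel vector equal to $1$ on these blocks and $0$ on the other root components. The left side of (\ref{eq:balance}) is at most $j$ and the right side is at least $3j$, a contradiction. Hence each block receives exactly one link, and there are no other new links.

Now take the kernel vector equal to $0$ on the elements and $1$ on the other root components. By (\ref{eq:balance}) it vanishes on the blocks, so the only root components that reach a block are elements. Follow the new links backwards from a block. We meet neither $o$ nor the large cell. We do not revisit a block, since this would give a closed set with no element. So we end at an element or at a triple node, whose value the block copies.

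Finally, apply (\ref{eq:balance}) to the kernel vector equal to $1$ on an element $e$ and $0$ on the other root components. A block copying $e$ contributes $3$ to the right side, and a block copying a triple that contains $e$ contributes $1$. The total is $1$ for every $e$, so the copied triples form an exact cover. $\square$

\subsection{Numerical examples}

\emph{Example 1.} Take the cells $\{1,2\},\{3,4\},\{5\}$ and the links $(1,3)$, $(4,2)$, $(1,5)$, $(4,5)$. The root components $\{1\}$ and $\{4\}$ lie in different cells, and $n^*=n_l=2$. The layer $\{(3,1),(2,4)\}$ is optimal for the integer program of \cite{gf}, but it leaves the equilibrium $(1,0,1,0,\frac12)\notin\mathcal M$. The layer $\{(4,1),(2,4)\}$ makes $\mathcal M$ stable.

\emph{Example 2.} Take the cells $\{1,2,3\}$, $\{4,5,6\}$, $\{7\}$, $\{8\}$ and the links $(1,4)$, $(4,1)$, $(2,5)$, $(5,2)$, $(3,6)$. Let node $7$ listen to $4,5,6,8$. Only node $3$ is unsaturated, and $n_l=1$. The saturated root components are $\{1,4\}$, $\{2,5\}$ and $\{8\}$, so $s=3$, $\bar s=2$ and $n^*=2$. No optimum of the integer program gives stability. An optimal layer is $\{(4,3),(1,2)\}$.

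\section{Optimal control of multi-consensus of second-order and linear dynamics}
\label{sec:second}

\subsection{Controller design}

The topology is chosen as before, and the gain is chosen afterwards. The gain design below is the standard Riccati one \cite{tuna,liu}. For $a=b=0$, condition (\ref{eq:gain}) is the familiar one for second-order consensus \cite{yu}.

\begin{theorem}
\label{th:second}
Let $(\mathrm A,\mathrm B)$ be stabilizable and $\mathrm A$ not Hurwitz. A gain that makes $\mathcal M$ stable for (\ref{eq:lin}) exists if and only if $H$ is admissible. Hence, for all $G$ and $\pi$, the minimum in Problem~2 is (\ref{eq:main}), attained by the layer of Theorem~\ref{th:add}.

For the agents (\ref{eq:second}) and admissible $H$, the manifold is stable if and only if every eigenvalue $\lambda$ of $\mathrm L_\perp$ satisfies $\eta:=k_2\operatorname{Re}\lambda-b>0$ and
\begin{equation}
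\label{eq:gain}
\eta^2(k_1\operatorname{Re}\lambda-a)+k_1(k_2\eta-k_1)(\operatorname{Im}\lambda)^2>0 .
\end{equation}
\end{theorem}

\emph{Proof:} Let $\mathrm R$ be the orthogonal projection with kernel $\operatorname{im}\mathrm P$. Invariance of $\mathcal M$ means $\mathrm R\mathrm L_H\mathrm P\otimes\mathrm{BK}=0$, which holds exactly when $H$ has a pattern. The dynamics modulo $\mathcal M$ then has matrix $\mathrm I\otimes\mathrm A-\mathrm L_\perp\otimes\mathrm{BK}$. Triangularizing $\mathrm L_\perp$ shows that it is Hurwitz exactly when all the matrices $\mathrm A_\lambda=\mathrm A-\lambda\mathrm{BK}$ are. This excludes $\lambda=0$, so $H$ must be admissible by Lemma~\ref{lem:spec}.

Conversely, let $H$ be admissible. Let $\Sigma\succ0$ solve $\mathrm A^T\Sigma+\Sigma\mathrm A-\Sigma\mathrm{BB}^T\Sigma+\mathrm I=0$. Take $\mathrm K=\kappa\mathrm B^T\Sigma$, where $\kappa>0$ and $2\kappa\operatorname{Re}\lambda\ge1$ for all $\lambda$. Then
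\[
\mathrm A_\lambda^*\Sigma+\Sigma\mathrm A_\lambda=-\mathrm I+(1-2\kappa\operatorname{Re}\lambda)\Sigma\mathrm{BB}^T\Sigma\prec0,
\]
so each $\mathrm A_\lambda$ is Hurwitz.

For (\ref{eq:second}), the characteristic polynomial of $\mathrm A_\lambda$ is $z^2+pz+q$, with $p=k_2\lambda-b$ and $q=k_1\lambda-a$. Its roots satisfy $\operatorname{Re}(z_1+z_2)=-\eta$. Substituting $p=-z_1-z_2$ and $q=z_1z_2$ gives
\begin{multline*}
(\operatorname{Re}p)^2\operatorname{Re}q+\operatorname{Re}p\operatorname{Im}p\operatorname{Im}q-(\operatorname{Im}q)^2\\
=\operatorname{Re}z_1\operatorname{Re}z_2\,|z_1+\bar z_2|^2 .
\end{multline*}
The left side is the expression in (\ref{eq:gain}). So the two conditions hold exactly when both roots have negative real part. $\square$

\begin{remark}
If $\mathrm A$ is Hurwitz and $\mathrm B\neq0$, an EEP and a small gain suffice, and the minimum is $n_l$.
\end{remark}

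\subsection{Numerical example}

\emph{Example 3.} Take the cells $\{1,2,3\},\{4\},\{5\}$, a directed cycle on the first cell, and the links $(1,5),(4,5)$. This digraph is admissible, and $\mathrm L_\perp$ has eigenvalues $(3\pm i\sqrt3)/2$. For $a=b=0$ the stable gains are $k_2>0$, $0<k_1<6k_2^2$. The bounds of \cite[Theorem V.2]{gf}, which presuppose a real spectrum, would ask only for $k_1,k_2>0$.

\section{Extension to signed Laplacians}
\label{sec:signed}

We now let the controllers remove links as well, so that $\mathrm L^u$ is a signed Laplacian. By Lemma~\ref{lem:fixed}, the least number of changes that make $G$ admissible is
\begin{equation}
\label{eq:edit}
n^\pm=\min_w\,\{c(w)+\rho(w)\}.
\end{equation}
By Theorem~\ref{th:second}, this is also the minimum for the linear agents considered there. In an admissible digraph each cell has a common ancestor, so the digraph is weakly connected exactly when $D(w)$ is. Imposing weak connectedness, as in \cite[Lemma VI.2]{gf}, thus restricts (\ref{eq:edit}) to such patterns.

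Let $w^*_{kh}$ be the largest minimizer of $c_{kh}$, which is a median of the numbers $d_h(v)$, $v\in C_k$. The pattern $w^*$ gives the cheapest EEP (compare \cite{boldi}). Replacing $w$ by the entrywise maximum of $w$ and $w^*$ increases neither $c$ nor $\rho$, and preserves weak connectedness. We therefore consider only $w\ge w^*$, and write $\Delta(w)=c(w)-c(w^*)$. Unlike in Theorem~\ref{th:add}, it can now pay to leave the cheapest pattern.

\begin{theorem}
\label{th:edithard}
Deciding whether a given number of additions and removals can make $G$ admissible is NP-complete. For each fixed $Q$, an optimum can be found in polynomial time. Both statements hold with or without the requirement of weak connectedness.
\end{theorem}

\emph{Proof:} The numbers $c(w)$ and $\rho(w)$ are computable in time $O(N^2)$, and there are at most $(N+1)^{Q^2}$ patterns. This gives membership in NP and the second statement.

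For hardness, take an instance of X3C with elements $1,\dots,m$, where $m=3r\ge6$, and triples $E_1,\dots,E_q$. Build the following cells.
\begin{itemize}
\item $C_0$ has nodes $z_e,z_e'$ for $0\le e\le m$, with the internal links $(z'_e,z_e)$.
\item $C_j$, for $1\le j\le q$, has nodes $v_{j,0},\dots,v_{j,m}$ and $m-4$ padding nodes. Both $z_e$ and $z'_e$ listen to $v_{j,e}$. The node $v_{j,e}$ listens to $z_e$, and also to $z_e'$ if $e\notin E_j$. The padding nodes listen to $z_0$.
\item A last cell has a single node, which listens to all other nodes.
\end{itemize}
The last cell makes $G$, and every $D(w)$ with $w\ge w^*$, weakly connected. The root components of $G$ are the sets $R_e=\{z_e,z'_e,v_{1,e},\dots,v_{q,e}\}$.

In $C_j$ there are $m-1$ nodes with $d_0=1$ and $m-2$ nodes with $d_0=2$. The values of $c_{j0}$ at $1,2,3$ are $m-2$, $m-1$, $3m-4$, and $w^*_{j0}=1$. For every other pair $(k,h)$, the function $d_h$ is constant on $C_k$. The row of the last cell cannot be raised, and raising any other such entry costs at least $n_k>r$.

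So a pattern $w\ge w^*$ with $\Delta(w)\le r$ is obtained by setting $w_{j0}=2$ for $j$ in some set $I$, and $\Delta(w)=|I|$. Its quotient has one root component. In $F(w)$, the set $R_e$ is reachable from $z_0$ if $e\in\bigcup_{j\in I}E_j$, and it remains a root component otherwise. Hence $\rho(w)$ is the number $u$ of uncovered elements among $1,\dots,m$. Since $3|I|+u\ge3r$, we have $|I|+u\le r$ exactly when $|I|=r$ and $u=0$. Thus $c(w^*)+r$ changes suffice if and only if an exact cover exists. $\square$

We next show that $n^\pm$ can be approximated arbitrarily well. Each root component of the quotient can be repaired almost optimally by raising a bounded number of entries. There may be many components, so their repairs are selected together through a minimum arborescence.

Give each ordered pair $(h,k)$ of distinct indices, called an arc, the length
\[
\ell(h,k)=c_{kh}(\max\{1,w^*_{kh}\})-c_{kh}(w^*_{kh})\ge0 .
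\]
By convexity of $c_{kh}$, for $w\ge w^*$ and $(h,k)\in D(w)$,
\begin{equation}
\label{eq:len}
\ell(h,k)\le c_{kh}(w_{kh})-c_{kh}(w^*_{kh}).
\end{equation}
For nonempty $T\subseteq[Q]$, let $\beta(T)$ be the least length of a set of arcs through which all of $[Q]$ is reachable from $T$. The following lemma is the dual solution of the arborescence algorithm of Edmonds and Fulkerson \cite{edmonds,fulkerson}, stated for all sets of roots at once. A family is laminar if any two members are disjoint or nested.

\begin{lemma}
\label{lem:dual}
One can compute in polynomial time a laminar family $\mathcal S$, containing $[Q]$ and all singletons, and numbers $y_S\ge0$ for $S\in\mathcal S$, such that for all arcs and all nonempty $T$,
\begin{equation}
\label{eq:dual}
\sum_{S\ni k,\ S\not\ni h}y_S\le\ell(h,k),\qquad\beta(T)=\sum_{S\cap T=\emptyset}y_S .
\end{equation}
\end{lemma}

\emph{Proof:} Start with the singletons and $y=0$. Call an arc tight if its inequality is an equality. While there are several maximal members, raise $y_S$ for each of them in turn until a tight arc enters it. Some maximal members are then joined in a cycle by tight arcs. Record the cycle and add their union to $\mathcal S$, with $y=0$.

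Every member that misses $T$ must be entered by an arc, so $\beta(T)$ is at least the stated sum. For the converse we prove the following by induction on $S\in\mathcal S$. For each nonempty $T\subseteq S$, some set of tight arcs inside $S$ reaches all of $S$ from $T$, and enters each member $S'\subsetneq S$ once if $S'\cap T=\emptyset$ and never otherwise.

This is trivial for singletons. Otherwise, consider the members of the cycle that formed $S$. If one of them meets $T$, apply induction to it, with the intersection as the set of roots. If it misses $T$, take the cycle arc that enters it and apply induction with the head of that arc as the root. The union of these arcs has the required property. For $S=[Q]$, tightness shows that its length is the stated sum. $\square$

\begin{theorem}
\label{th:ptas}
For each integer $\nu\ge1$, and for all $G$ and $\pi$, one can find in time $N^{O(\nu)}$ an admissible digraph, not necessarily weakly connected, that differs from $G$ in at most $(1+2/\nu)\,n^\pm$ links.
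\end{theorem}

\emph{Proof:} A \emph{seed} is a triple $(X,w,p)$ of one of two types:

(a) $X=\{k\}$, $w=w^*$ and $p=n_k-1$;

(b) $w\ge w^*$ differs from $w^*$ in at most $\nu$ entries, $X$ is a root component of $D(w)$, and $p=m_X(w)-1$.

Its \emph{price} is $\Delta(w)+p$. There are $N^{O(\nu)}$ seeds. For either type, adding $p$ internal links to $F(w)$ gives $C_X$ a common ancestor. Since $X$ is strongly connected in $D(w)$, every member of $\mathcal S$ that meets $X$ without containing it is entered by a link of $D(w)$. By (\ref{eq:len}) and (\ref{eq:dual}),
\begin{equation}
\label{eq:price}
\Delta(w)+p\ge\sum_{S\cap X\ne\emptyset,\ X\not\subseteq S}y_S .
\end{equation}

\emph{Step 1: the algorithm.} For each $k$ let
\[
\phi(k)=\min\Big\{\Delta(w)+p-\sum_{S\cap X\ne\emptyset,\ k\notin S}y_S\Big\},
\]
where the minimum is over the seeds with $k\in X$. Let $(X_k,w^k,p_k)$ attain it. By (\ref{eq:price}),
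\begin{equation}
\label{eq:phi}
\phi(k)\ge\sum_{S\ni k,\ X_k\not\subseteq S}y_S\ge0 .
\end{equation}
Find a nonempty $T$ that minimizes $\Phi(T)=\beta(T)+\sum_{k\in T}\phi(k)$. This is a minimum arborescence problem \cite{edmonds}, with a new root joined to each $k$ by an arc of length $\phi(k)$. Then delete elements of $T$ one at a time, as long as $T$ stays nonempty and $\Phi$ does not increase.

Put $U=\bigcup_{k\in T}X_k$. Let $\hat w$ be the entrywise maximum of the $w^k$, $k\in T$, raised to $1$ where necessary so that $D(\hat w)$ contains an optimal arc set for $\beta(U)$. Return the digraph that Lemma~\ref{lem:fixed} builds for $\hat w$.

\emph{Step 2: the output costs at most $c(w^*)+\Phi(T)$.} Let $S_k$ be the smallest member of $\mathcal S$ that contains $X_k$. We claim that the $S_k$, $k\in T$, are disjoint. If not, laminarity gives distinct $k,l\in T$ with $l\in S_k$. Deleting $k$ from $T$ raises $\beta$ by the sum of the $y_S$ with $S\cap T=\{k\}$. Such an $S$ misses $l$, so it does not contain $X_k$. By (\ref{eq:phi}) the sum is at most $\phi(k)$, so $k$ could have been deleted. This proves the claim.

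For $k\in T$, a member that meets $X_k$ and misses $k$ lies inside $S_k$. It therefore misses $T$ and all the other $X_l$. Hence
\[
\beta(T)-\beta(U)=\sum_{k\in T}\ \sum_{S\cap X_k\ne\emptyset,\ k\notin S}y_S,
\]
which gives $\Phi(T)=\beta(U)+\sum_{k\in T}(\Delta(w^k)+p_k)$.

By construction, $\Delta(\hat w)\le\beta(U)+\sum_{k\in T}\Delta(w^k)$. Adding the internal links of the chosen seeds to $F(\hat w)$ gives a common ancestor to each cell with index in $U$. By Lemma~\ref{lem:over}(i), every cell then has one. So $\rho(\hat w)\le\sum_{k\in T}p_k$, and $\Delta(\hat w)+\rho(\hat w)\le\Phi(T)$.

\emph{Step 3: comparison with the optimum.} Let $w\ge w^*$ attain (\ref{eq:edit}). For a root component $J$ of $D(w)$, let $w^J$ equal $w$ in the rows of $J$ and $w^*$ elsewhere. Call $J$ \emph{light} if $w^J$ differs from $w^*$ in at most $\nu$ entries, and \emph{heavy} otherwise.

For light $J$, locality shows that $(J,w^J,m_J(w)-1)$ is a seed. Select it, and pick any $k_J\in J$. For heavy $J$, pick $k_J\in J$ with $n_{k_J}$ smallest, and select its seed of type (a). Let $T'$ be the set of the $k_J$, and $U'$ the union of the sets $X$ of the selected seeds.

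Bound each $\phi(k_J)$ by using the selected seed. Every member of $\mathcal S$ that misses $T'$ and meets $U'$ is subtracted at least once, so
\[
\Phi(T')\le\beta(U')+\sum_{\text{light}}\Delta(w^J)+\rho(w)+\sum_{\text{heavy}}n_{k_J}.
\]
The links of $D(w)$ that end outside the light components reach all of $[Q]$ from $U'$. By (\ref{eq:len}), the first two terms add up to at most $\Delta(w)$.

If $w_{kh}>w^*_{kh}$, then $c_{kh}(w^*_{kh}+1)>c_{kh}(w^*_{kh})$. So more than half of the nodes of $C_k$ have $d_h(v)\le w^*_{kh}$, and $c_{kh}(w_{kh})>n_k/2$. The rows of a heavy $J$ thus contribute more than $\nu n_{k_J}/2$ to $c(w)$, and the last sum is at most $2c(w)/\nu$. Since $\Phi(T)\le\Phi(T')$,
\[
c(w^*)+\Phi(T)\le c(w)+\rho(w)+\frac{2c(w)}{\nu}\le\Big(1+\frac2\nu\Big)n^\pm .
\]
Together with Step 2, this completes the proof. $\square$

\begin{remark}
The optimum is an integer smaller than $N^2$. By Theorem~\ref{th:edithard}, the running time cannot be made polynomial in both $N$ and $\nu$ unless $\mathrm P=\mathrm{NP}$.

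If weak connectedness is required, raise $\hat w$ further along a shortest spanning tree of arcs, with orientations ignored. By (\ref{eq:len}) and monotonicity, this adds at most the constrained optimum. The result is within a factor $2+2/\nu$ of that optimum.
\end{remark}

\subsection{Numerical example}

\emph{Example 4.} Apply the construction of Theorem~\ref{th:edithard} to $E_1=\{1,2,3\}$ and $E_2=\{4,5,6\}$. An EEP can be obtained with $c(w^*)=8$ changes, but an admissible digraph with that pattern needs $8+6=14$. Raising $w_{10}$ and $w_{20}$ to $2$ gives the optimum $n^\pm=10$.

\section{Extension to distinct consensus values}
\label{sec:sep}

So far, as in \cite{gf}, different cells may reach the same value. We return to single integrators and added links. Call $H$ \emph{separating} if two nodes agree in all vectors of $\ker\mathrm L_H$ exactly when they lie in the same cell. For initial states outside a finite union of hyperplanes, the limiting clusters are then precisely the cells of $\pi$.

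Allowing repeated links amounts to allowing positive integer gains in the control layer, and it removes the bound $w_{kh}\le n_h$.

\begin{theorem}
\label{th:sep}
Let $Q\ge2$.

(i) With repeated links allowed, an admissible separating $H\supseteq G$ exists if and only if at least two cells are closed in $G$.

(ii) If $C_1$ and $C_2$ are closed and $n_1\ge w^0_{k1}+\binom{Q-1}2$ for all $k\ne1$, then no repeated link is needed.

(iii) Without repeated links, deciding whether such an $H$ exists is NP-complete, even if all cells are singletons.
\end{theorem}

\emph{Proof of (i) and (ii):} Let $H$ be separating, so that $\mu(H)\ge2$. For a root component $R$, the nodes reachable from no other root component form a closed set. By Lemma~\ref{lem:ker}, these are exactly the nodes that agree with $R$ in all kernel vectors. The set is therefore a cell, and it is closed in $G$ too. This proves necessity.

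Conversely, let $C_1,C_2$ be closed, and let $\mathcal I$ be the set of indices of the cells that are not closed. For integers $\tau_k\ge0$, $k\in\mathcal I$, modify $w^0$ by setting
\[
w_{k1}=w^0_{k1}+\tau_k,\qquad w_{k2}=\max\{1,w^0_{k2}\}.
\]
The root components of $D(w)$ are the single indices of the closed cells. Let $f\in\ker\mathrm L_w$ equal $1$ at index $1$ and $0$ at the other closed cells. For $k\in\mathcal I$,
\begin{equation}
\label{eq:fb}
\frac{w_{k1}}{\sum_hw_{kh}}\le f_k\le1-\frac{w_{k2}}{\sum_hw_{kh}}<1 .
\end{equation}
Each $\tau_l$ occurs in only one equation of the nonsingular system for $(f_k)_{k\in\mathcal I}$. By Cramer's rule, $f_k=g_k/g$, where $g_k$ and $g$ are polynomials of degree at most one in each $\tau_l$.

Let $\tau_k\to\infty$ with the other variables fixed. By (\ref{eq:fb}), $f_k\to1$, while $f_l$ stays bounded away from $1$ for $l\in\mathcal I\setminus\{k\}$. Hence the polynomial $\prod_kg_k\prod_{k<l}(g_k-g_l)$ is nonzero. Since $|\mathcal I|\le Q-2$, its degree in each variable is at most $\binom{Q-1}2$. So it is nonzero at some integer point with $0\le\tau_k\le\binom{Q-1}2$.

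At that point the $f_k$, $k\in\mathcal I$, are distinct numbers in $(0,1)$. Thus $f$ distinguishes each $k\in\mathcal I$ from all other indices. Two closed cells are distinguished by Lemma~\ref{lem:ker}.

Add links to $G$ to obtain $w$, and then add internal links as in Lemma~\ref{lem:over}. The resulting $H$ is admissible. Comparing dimensions gives $\ker\mathrm L_H=\mathrm P\ker\mathrm L_w$, so $H$ is separating. Under the assumption of (ii) we have $w_{kh}\le n_h$ throughout, and no link has to be repeated.

\emph{Proof of (iii):} Membership in NP follows by Gaussian elimination. With singleton cells every digraph is admissible. We reduce from the NP-complete problem of coloring $\{1,\dots,n\}$ with colors $0,1$ so that no triple of a given family is monochromatic \cite{lovasz}.

The \emph{sources}, which have no incoming links, are a node $\omega$ and the nodes of $Z=\{\alpha_i,\alpha_i',\alpha_i'':1\le i\le n\}$. The other nodes are \emph{followers}. A follower listens to all other nodes except those in its \emph{missing set}. Put
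\[
A^0_{ji}=\{\alpha_j,\alpha_i'\},\qquad A^1_{ji}=\{\alpha_j,\alpha'_i,\alpha''_i\}.
\]
The followers are as follows.
\begin{itemize}
\item For each $i$, a node $z_i$ has missing set $A^1_{ii}$.
\item Let $\mathcal F_1$ consist of the subsets of $Z$ of size at most three that contain no $A^0_{ii}$. For each $A\in\mathcal F_1$, a node $v_A$ has missing set $A$.
\item For each triple $e$, fix a cyclic permutation $\sigma_e$ of $e$. Put $Y_e=\{z_i:i\in e\}$ and, for $\theta=0,1$,
\[
Y_e^\theta=\{v_A:A=A^\theta_{\sigma_e(i),i},\ i\in e\}.
\]
Let $\mathcal F_2$ consist of the nonempty subsets of all these sets. For each $Y\in\mathcal F_2$, a node $v_Y$ has missing set $Y$.
\end{itemize}
The construction has polynomial size. In any $H\supseteq G$, the missing set $M_v$ of a follower is a subset of its original one. For vectors with zero sum, the kernel equation of a follower reads
\begin{equation}
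\label{eq:miss}
x_v=-\frac1{N-|M_v|}\sum_{u\in M_v}x_u .
\end{equation}
Constant vectors lie in the kernel, so it suffices to consider vectors with zero sum.

Suppose $H$ is separating. By (\ref{eq:miss}) the sets $M_v$ are distinct. The family $\mathcal F_1\cup\mathcal F_2$ is closed under taking subsets, so induction on $|A|$ gives $M_{v_A}=A$ for all its members $A$. Hence $M_{z_i}=A^\theta_{ii}$ for some $\theta$, which we take as the color of $i$. Suppose a triple $e$ has the single color $\theta$. By (\ref{eq:miss}), the sums of $x$ over $Y_e$ and over $Y_e^\theta$ are equal. The two followers with these missing sets then always agree, a contradiction.

Conversely, given a valid coloring, add the link $(\alpha_i'',z_i)$ for each $i$ of color $0$. Every follower listens to at least two sources. By Lemma~\ref{lem:ker}, each source is thus distinguished from all other nodes.

Give $Z$ arbitrary values, define the followers by (\ref{eq:miss}), and choose $x_\omega$ to make the sum zero. This yields a kernel vector in which each follower is a linear form in the values on $Z$. We show that these forms are distinct.

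The forms of the $z_i$ and of the $v_A$, $A\in\mathcal F_1$, are supported exactly on their missing sets, which are distinct. Their nonzero coefficients are negative. For $Y\in\mathcal F_2$, the form of $v_Y$ has positive coefficients on its support $\bigcup_{u\in Y}M_u\neq\emptyset$. It remains to recover $Y$ from this support.

Let $I$ and $I'$ be the sets of indices of the nodes $\alpha_i$ and $\alpha'_i$ in the support. Both have size $|Y|$. Suppose $|Y|\le2$. Then $I=I'$ holds exactly when $Y$ consists of nodes $z_i$, and in that case $I$ determines $Y$. If $I\ne I'$ and $|Y|=1$, the support is the missing set of the only member of $Y$. If $I\neq I'$ and $|Y|=2$, then $e=I\cup I'$, the presence of a node $\alpha''_i$ gives $\theta$, and $I'$ determines $Y\subset Y_e^\theta$.

Finally, if $|Y|=3$, then $e=I$. The number of nodes $\alpha_i''$ in the support is zero for $Y_e^0$, three for $Y_e^1$, and one or two for $Y_e$, because $e$ is not monochromatic. Hence $H$ is separating. $\square$

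\subsection{Numerical example}

\emph{Example 5.} Take four singleton cells, with nodes $3$ and $4$ both listening to nodes $1$ and $2$. A link into $1$ or $2$ produces global consensus. Links between $3$ and $4$ leave both limits equal to $(x_1+x_2)/2$. So unit gains cannot separate the cells. Repeating the link $(1,3)$ changes the limit of node $3$ to $(2x_1+x_2)/3$ and separates all four.

\section{Conclusions}
\label{sec:concl}

The least number of added links that give a stable multi-consensus is the cost of an EEP plus a correction that depends only on the saturated root components. The formula needs no assumption on the digraph or the partition, and it is the same for all stabilizable linear agents with a non-Hurwitz state matrix. Dropping invariance, allowing removals, or requiring distinct values with unit gains each makes the design NP-hard.

With removals the optimum can still be approximated to any fixed accuracy. When weak connectedness is also imposed and the number of cells is unbounded, we have proved only a factor arbitrarily close to two. Whether an approximation scheme exists in that case is left open.

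\end{document}
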